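# Offline Reinforcement Learning from Logged Trajectories: Under Realizability Alone, the Sample Complexity Is Exponential in the Square Root of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline policy optimization under two classical assumptions: a given function class contains the optimal $Q$-function, and the data cover every policy with concentrability coefficient $C$. These assumptions are known to be insufficient when the data are isolated transitions. We determine the sample complexity when the data are trajectories of length $H$. If the action probabilities of the behavior policy are logged and are at least $1/\rho$, a multi-step Bellman test needs $\exp\big(\sqrt{2H\log\rho\,\log(4C)}\big)$ trajectories, up to polynomial factors. We prove a lower bound of the same form, with two actions and two candidate functions, which for large $C$ matches even the constant in the exponent. Consequently, once $C$ exceeds a fixed polynomial in $H$, the minimax sample complexity is $C^{\Theta(\sqrt H)}$. It rises to $C^{\Theta(H)}$ if the action probabilities are withheld, or if trajectories are replaced by independent transitions.

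## 1 Introduction

Offline reinforcement learning (RL) aims to find a good policy from previously collected data, and is the natural formulation when experiments are costly or unsafe. In large state spaces it relies on function approximation. The two most basic requirements are *realizability*, meaning that the function class contains $Q^*$, and *concentrability*, meaning that no policy visits a state-action pair much more often than the data do.

Chen and Jiang (2019) conjectured that these two requirements do not permit sample-efficient learning. Foster et al. (2022) proved the conjecture for independent transitions, and asked whether trajectories circumvent their lower bound. Two variants of this question have since been answered, in opposite directions. Evaluating a policy can take $2^{\Omega(H)}$ trajectories when only that policy is assumed to be covered (Jia et al., 2024). On the other hand, polynomially many trajectories suffice when the $Q$-function of every policy is linear (Tkachuk et al., 2024). Neither result covers policy optimization under the two original assumptions. For that problem, the upper bounds we know of are exponential in $H$, and we know of no superpolynomial lower bound.

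We settle this case using an idea from the critic of Chen and Maguluri (2022). They stabilize off-policy TD-learning with an $n$-step return whose importance sampling factors have conditional mean one. The cost of converting between norms is then paid once every $n$ steps. We show that the same mechanism limits error amplification for an arbitrary function class, and that no method does essentially better. Our contributions are as follows.

*A Subexponential Upper Bound.* We design an algorithm that bootstraps only at the ends of blocks of decreasing length. Its sample complexity is $\exp\big(\sqrt{2H\log\rho\,\log(4C)}\big)/\epsilon^2$, up to factors polynomial in $H$, $C$, and the logarithm of the class size. It needs neither Bellman completeness nor a class of density ratios.

*A Matching Lower Bound.* Every algorithm needs $\exp\big(\sqrt{2H\log\rho\,\log D}\big)/(C\rho)$ trajectories, where $D=C/(48\rho H^2)$. Hence trajectories do not restore polynomial sample complexity, even under a known uniform behavior policy.

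*The Value of Logging.* Without the action probabilities, or without the trajectory structure, $C^{\Theta(H)}$ samples are necessary and sufficient. The exponent drops to $\sqrt H$ only when both are available.

### 1.1 Related Literature

**Offline RL with Function Approximation.** Polynomial guarantees are available under Bellman completeness (Munos and Szepesvári, 2008; Chen and Jiang, 2019), realizable density ratios (Xie and Jiang, 2020), or a stronger coverage condition on the transition kernel (Xie and Jiang, 2021). With trajectories, they are also available under all-policy linear realizability (Tkachuk et al., 2024, 2025). Partial coverage is studied by Liu et al. (2026). In our setting, one can evaluate all greedy policies by importance sampling, at a cost of order $\rho^H$ (Kearns et al., 1999; Precup et al., 2000).

**Multi-Step Methods and Bellman Tests.** Long returns were used to stabilize off-policy TD-learning by Chen et al. (2022), and then by Chen and Maguluri (2022). The latter paper also analyzes its actor through one-sided comparisons of Bellman operators, as we do. Comparing candidates in pairs goes back to Xie and Jiang (2021). Weighting Bellman residuals by test functions appears in Zanette and Wainwright (2022), and test functions built from pairs of candidates appear in Liu et al. (2025). Kane et al. (2023) split the horizon into blocks to obtain an $\exp(\tilde{\mathcal O}(\sqrt H))$ algorithm in a different problem, with interactive access, deterministic transitions, and linear optimal value functions.

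**Lower Bounds.** We borrow from Foster et al. (2022) and Jia et al. (2024) the device of hiding a latent state in a large set of states that the function class cannot tell apart. Jia et al. (2024) also use long action sequences that the behavior policy rarely completes, and both papers give exponential lower bounds for transitions generated by a policy. Our new task is to keep every policy covered while whole trajectories stay uninformative. In causal inference, Robins and Ritov (1997) showed that known treatment probabilities can change what is estimable.

### 1.2 Background on Offline Reinforcement Learning

**Definition 1.** An episodic Markov decision process (MDP) has a finite state space $\mathcal S$ partitioned into layers $1,\dots,H$, a finite action space $\mathcal A$ with $|\mathcal A|\ge2$, an initial distribution on the first layer, transition probabilities from each layer to the next, and a reward function $\mathcal R:\mathcal S\times\mathcal A\to[-1,1]$.

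A policy maps states to distributions over actions. Since the layers are disjoint, following one policy up to some layer and another afterwards is again a policy. Let $J(\pi)$ be the expected total reward, let $J^*=\max_\pi J(\pi)$, and let $Q^*,V^*$ be the optimal value functions. We write $d_h^\pi$ for the law of $(S_h,A_h)$ under $\pi$. For the behavior policy $\pi_b$, put $\mu_h=d_h^{\pi_b}$ and $\|g\|_h^2=\mathbb E_{\mu_h}[g^2]$. All functions are zero at layer $H+1$, and logarithms are natural.

The learner is given a finite class $\mathcal F$ of functions $f:\mathcal S\times\mathcal A\to[-H,H]$. Let $V_f(s)=\max_af(s,a)$, let $\pi_f$ be the greedy policy under a fixed ordering of the actions, and let $\pi^*=\pi_{Q^*}$.

**Assumption 1 (Realizability).** $Q^*\in\mathcal F$.

**Assumption 2 (Concentrability).** $d_h^\pi(s,a)\le C\mu_h(s,a)$ for all $\pi,h,s,a$.

Let $\rho\ge2$ be such that $\pi_b(a|s)\ge1/\rho$ for every action $a$ and every reachable state $s$. One can always take $\rho=C$. To see this, apply Assumption 2 to the policy that follows $\pi_b$ until the layer of $s$ and then plays $a$.

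The data are $N$ independent *samples*. Unless stated otherwise, a sample is a trajectory $(S_h,A_h,R_h)_{h\le H}$ generated by $\pi_b$. It is *logged* if the numbers $\pi_b(A_h|S_h)$ are also recorded. For comparison we consider *transition data*, where a sample consists of $H$ independent tuples $(S_h,A_h,R_h,S'_{h+1})$ with $(S_h,A_h)\sim\mu_h$.

## 2 The Upper Bound through Multi-Step Bellman Tests

### 2.1 Algorithm Design

Divide the layers into $K$ consecutive blocks of lengths $n_1,\dots,n_K\ge1$. For a layer $h$ in block $k$, let $h'$ be the first layer after that block. For a deterministic policy $\pi$, define

$$W_h^\pi=\prod_{t=h+1}^{h'-1}\frac{\mathbb 1\{A_t=\pi(S_t)\}}{\pi_b(A_t|S_t)},\qquad \Delta_h^\pi(f)=W_h^\pi\Big(\sum_{t=h}^{h'-1}R_t+V_f(S_{h'})-f(S_h,A_h)\Big).$$

Thus $\Delta_h^\pi(f)$ is a multi-step temporal difference that bootstraps at $h'$. To test $f$ against a competitor $f'$, let $U=(f-f')(S_h,A_h)$ and set

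$$Z_h(f,f')=\begin{cases}-U\,\Delta_h^{\pi_f}(f)-U^2/4,&U\ge0,\\ -U\,\Delta_h^{\pi_{f'}}(f)-U^2/4,&U<0.\end{cases}\tag{1}$$

The test follows the greedy policy of whichever candidate predicts more. If $f$ predicts more, its own policy should deliver the predicted value. If $f$ predicts less, the competitor's policy should not exceed the prediction.

> **Algorithm 1: Multi-Step Bellman Tests**
>
> 1. **Input:** the class $\mathcal F$, $N$ samples, block lengths $n_1,\dots,n_K$, and $\delta\in(0,1)$.
> 2. Set $\Lambda=\log(2H|\mathcal F|^2/\delta)$ and $\tau_k=36H^2\rho^{n_k-1}\Lambda/N$.
> 3. For all $h,f,f'$, compute the sample average $\bar Z_h(f,f')$ of (1).
> 4. Keep $f$ if $\bar Z_h(f,f')\le\tau_k$ for all $f'\in\mathcal F$, all $k$, and all $h$ in block $k$.
> 5. **Output:** $\hat\pi=\pi_f$ for any kept $f$, or an arbitrary policy if none is kept.

### 2.2 Finite-Sample Analysis

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies*

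$$J^*-J(\hat\pi)\le17H^2\Bigg(\frac{\Lambda}{N}\sum_{k=1}^K\underbrace{(4C)^k}_{\text{amplification}}\ \underbrace{\rho^{\,n_k-1}}_{\text{variance}}\Bigg)^{1/2}.\tag{2}$$

The variance factor in (2) comes from the importance sampling factors inside block $k$. The amplification factor comes from the changes of measure that carry an error in block $k$ back to the start. A single block gives the cost of ordinary importance sampling, and blocks of length one give the cost of bootstrapping at every step. Since later errors are amplified more, later blocks should be shorter.

**Corollary 1.** *Under Assumptions 1 and 2, Algorithm 1 is $\epsilon$-optimal with probability at least $1-\delta$ in each of the following cases.*

1. *Let $L=\sqrt{2H\log\rho\,\log(4C)}$. Take $n_k=\lceil(L-(k-1)\log(4C))/\log\rho\rceil$ until all layers are used, shortening the last block if necessary, and take $N\ge1156\,CH^5\Lambda\,e^{L}/\epsilon^2$.*
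2. *Take $n_k=1$ for all $k$, and $N\ge386\,H^4\Lambda\,(4C)^H/\epsilon^2$. In this case, transition data without action probabilities suffice.*

### 2.3 Proof Sketch of Theorem 1

We first show that $Q^*$ is kept. Next, a kept function $f$ passes the test against $Q^*$, and this bounds $\|f-Q^*\|_h$ by the error at layer $h'$. The latter error is measured under policies that follow $\pi_b$ and then switch to $\pi_f$ or $\pi^*$. Assumption 2 covers such policies, so returning to $\mu_{h'}$ costs one factor of $C$, however long the block is. Unrolling this recursion gives (2). The details are in Section 5.1.

## 3 The Lower Bounds

We say that $N$ samples are *insufficient* if there is a finite family of instances with the following properties. The instances share a state space, two actions, and a class with $|\mathcal F|=2$, and they satisfy Assumptions 1 and 2. Moreover, every learner using $N$ samples has $J^*-J(\hat\pi)\ge1/12$ with probability at least $3/8$ on some instance. Throughout, $H\ge3$ and

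$$D=\frac{C}{48\rho H^2}.$$

### 3.1 Logged Trajectories

**Theorem 2.** *Let $\rho\ge2$ and $D\ge2$. Then*

$$N\le\frac{1}{C\rho}\exp\Big(\sqrt{2H\log\rho\,\log D}\Big)$$

*trajectories are insufficient, even if the learner knows that $\pi_b(1|s)=1/\rho$ and $\pi_b(0|s)=1-1/\rho$ at every state.*

For example, with a uniform behavior policy and $C=192H^2$, more than $2^{\sqrt{2H}}/(384H^2)$ trajectories are needed. Since two functions span a space of dimension at most two, the bound also holds for linear $Q^*$-realizability in dimension two. The all-policy realizability assumption of Tkachuk et al. (2024) therefore cannot be weakened to realizability of $Q^*$.

### 3.2 Weaker Forms of Data

**Theorem 3.**

1. *Let $C\ge48H$. If the action probabilities are not given, then $N\le\frac18\big(\frac{C}{24H}\big)^{H-2}$ trajectories are insufficient.*
2. *Let $\rho\ge2$, $D\ge2$, and $n=\lceil\log C/\log\rho\rceil$. Then $N\le\frac18D^{\lfloor(H-2)/n\rfloor}$ samples of transition data are insufficient, even with the known behavior policy of Theorem 2.*

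Each part removes one ingredient of Algorithm 1. Without the action probabilities, $W_h^\pi$ cannot be normalized to have conditional mean one. Without trajectories, the multi-step return cannot be formed.

### 3.3 Proof Sketch of Theorem 2

We build two MDPs whose optimal values have opposite signs along a corridor. The corridor is cut into segments. A trajectory that traverses a whole segment reveals the sign, but the behavior policy rarely does so.

To keep the corridor covered, we let trajectories join it midway. Each of them receives a hidden type, chosen so that its observed outcome has the same law in both MDPs. Only these trajectories can continue to the next segment. The reachable mass thus shrinks by a factor of $D$ per segment, and segment $k$ reveals the sign with probability at most $D^{-(k-1)}\rho^{-(n_k-1)}$. This mirrors the $k$-th summand in (2).

## 4 The Minimax Sample Complexity

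We now combine the two sides. Fix $\epsilon=1/20$, $\delta=1/3$, and $|\mathcal F|=2$. The minimax sample complexity is the least $N$ for which some learner is $\epsilon$-optimal with probability at least $1-\delta$ on all instances, whatever the size of the state space. For logged trajectories, denote it by $N^*(H,C,\rho)$.

**Corollary 2.** *Let $H\to\infty$, with $C$ and $\rho$ allowed to depend on $H$.*

1. *If $C\ge(48\rho H^2)^2$ and $\log C=o(H\log\rho)$, then $\log N^*=\Theta\big(\sqrt{H\log\rho\,\log C}\big)$. If in addition $\log C/\log(\rho H)\to\infty$, then*
$$\log N^*(H,C,\rho)=(1+o(1))\sqrt{2H\log\rho\,\log C}.$$
2. *If $C\ge(48H^2)^2$ and only Assumptions 1 and 2 are imposed, the minimax sample complexity is as follows.*

| Data | Action probabilities given | Not given |
|---|---|---|
| Trajectories | $C^{\Theta(\sqrt H)}$ | $C^{\Theta(H)}$ |
| Transitions | $C^{\Theta(H)}$ | $C^{\Theta(H)}$ |

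By Corollary 1, general values of $\epsilon$, $\delta$, and $|\mathcal F|$ enter the upper bounds only through $\Lambda/\epsilon^2$. Jia et al. (2024) found that trajectories are no more useful than transitions in the worst case when only the target policy is covered. The first column shows that they are much more useful when all policies are covered.

## 5 Proof of the Main Results

### 5.1 Proof of Theorem 1

For $(s,a)$ in layer $h$, let $\mathbb E^\pi_{s,a}$ denote expectation when we start from $(s,a)$ and then follow $\pi$. Define

$$[\mathcal T^\pi f](s,a)=\mathbb E^\pi_{s,a}\Big[\sum_{t=h}^{h'-1}R_t+V_f(S_{h'})\Big].$$

The Bellman optimality equation gives

$$\mathcal T^\pi Q^*\le Q^*\ \text{ for every }\pi,\qquad \mathcal T^{\pi^*}Q^*=Q^*.\tag{3}$$

Since $W_h^\pi$ is the likelihood ratio of $\pi$ to $\pi_b$ over layers $h+1,\dots,h'-1$, we also have

$$\mathbb E[W_h^\pi\mid S_h,A_h]=1,\qquad\mathbb E[\Delta_h^\pi(f)\mid S_h,A_h]=(\mathcal T^\pi f-f)(S_h,A_h).\tag{4}$$

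The following lemma is proved in Appendix A.1.

**Lemma 1.** *With probability at least $1-\delta$, for all $f,f'\in\mathcal F$, all $k$, and all $h$ in block $k$,*

$$|\bar Z_h(f,f')-\mathbb E Z_h(f,f')|\le\tfrac14\|f-f'\|_h^2+\tau_k.$$

We work on this event from now on.

**Step One: $Q^*$ is kept.** Take $f=Q^*$ and any $f'$. By (3) and (4), the first term of (1) has conditional mean zero when $U\ge0$, and nonpositive conditional mean when $U<0$. Hence $\mathbb EZ_h(Q^*,f')\le-\frac14\|Q^*-f'\|_h^2$. Lemma 1 then gives $\bar Z_h(Q^*,f')\le\tau_k$.

**Step Two: an error recursion.** Let $f$ be kept, and put $g=f-Q^*$. Write $g_+=\max(g,0)$ and $g_-=\max(-g,0)$. For every state $s$,

$$g(s,\pi^*(s))\le V_f(s)-V^*(s)\le g(s,\pi_f(s)).\tag{5}$$

For every $\pi$ and every $(s,a)$ in layer $h$,

$$(f-\mathcal T^\pi f)(s,a)=g(s,a)+(Q^*-\mathcal T^\pi Q^*)(s,a)-\mathbb E_{s,a}^\pi[(V_f-V^*)(S_{h'})].\tag{6}$$

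Consider the test of $f$ against $Q^*$, and define

$$G(s,a)=\begin{cases}\mathbb E_{s,a}^{\pi_f}[g_+(S_{h'},A_{h'})],&g(s,a)\ge0,\\ \mathbb E_{s,a}^{\pi^*}[g_-(S_{h'},A_{h'})],&g(s,a)<0.\end{cases}$$

Where $g\ge0$, the test uses $\pi=\pi_f$, and (3), (5), and (6) give $f-\mathcal T^\pi f\ge g-G$. Where $g<0$, it uses $\pi=\pi^*$, and they give $f-\mathcal T^\pi f\le g+G$. In both cases $g\,(f-\mathcal T^\pi f)\ge g^2-|g|G$. Using (4) and $|g|G\le g^2/4+G^2$, we obtain

$$\mathbb EZ_h(f,Q^*)\ge\tfrac12\|g\|_h^2-\|G\|_h^2.\tag{7}$$

If $h'=H+1$, then $G=0$. Otherwise, let $\nu_1$ and $\nu_2$ be the laws of $(S_{h'},A_{h'})$ when $\pi_b$ is followed through layer $h$, and $\pi_f$ or $\pi^*$, respectively, is followed afterwards. Both are at most $C\mu_{h'}$ by Assumption 2. By Jensen's inequality,

$$\|G\|_h^2\le\mathbb E_{\nu_1}[g_+^2]+\mathbb E_{\nu_2}[g_-^2]\le C\|g\|_{h'}^2.$$

Since $f$ is kept, Lemma 1 gives $\mathbb EZ_h(f,Q^*)\le\frac14\|g\|_h^2+2\tau_k$. Together with (7), this yields

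$$\|g\|_h^2\le4C\|g\|_{h'}^2+8\tau_k\qquad\text{for all }h\text{ in block }k.$$

Unrolling from $\|g\|_{H+1}=0$, we conclude that

$$\max_h\|g\|_h^2\le8\sum_{k=1}^K(4C)^{k-1}\tau_k.\tag{8}$$

**Step Three: the greedy policy.** By telescoping and the inequality $f(s,\pi^*(s))\le f(s,\pi_f(s))$,

$$\begin{aligned}J^*-J(\pi_f)&=\sum_{h=1}^H\mathbb E^{\pi_f}\big[V^*(S_h)-Q^*(S_h,\pi_f(S_h))\big]\\&\le\sum_{h=1}^H\mathbb E^{\pi_f}\big[g(S_h,\pi_f(S_h))-g(S_h,\pi^*(S_h))\big]\le2H\sqrt C\max_h\|g\|_h.\end{aligned}$$

The last step uses Jensen's inequality and Assumption 2. Substituting (8) and the value of $\tau_k$ gives

$$(J^*-J(\pi_f))^2\le\frac{288H^4\Lambda}{N}\sum_{k=1}^K(4C)^k\rho^{n_k-1},$$

which implies (2). ∎

### 5.2 Proof of Theorem 2

It is enough to construct two small MDPs whose states are partly hidden.

**Definition 2.** A *latent pair* consists of two MDPs $M_\sigma$, $\sigma\in\{+1,-1\}$, with common states, actions $\{0,1\}$, and behavior policy $\pi_b$. Each state has a label, and states with the same label lie in the same layer. We require the following.

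- (a) Both MDPs satisfy Assumption 2.
- (b) The optimal function $Q_\sigma^*(s,a)$ depends on $s$ only through its label.
- (c) There is a *root* $o$, with a label of its own and initial probability at least $1/3$, such that $Q^*_\sigma(o,1)=\sigma/2$ and $Q^*_\sigma(o,0)=0$.

Let $P_\sigma$ be the law of one sample from $M_\sigma$ after each state is replaced by its label. The next lemma is proved in Appendix A.2.

**Lemma 2.** *If a latent pair satisfies $N\cdot\mathrm{TV}(P_{+1},P_{-1})\le1/8$, then $N$ samples are insufficient. If $\pi_b$ depends only on the label, this holds even when the learner is given the behavior policy.*

**Step One: the construction.** Cut layers $2,\dots,H-1$ into consecutive segments of lengths $n_1,\dots,n_K\ge1$, to be chosen later. Set

$$\beta=\frac1{4H},\qquad v_k=\tfrac12(1-2\beta)^{-(k-1)},\qquad q_k=\frac{D^{-k}}{H}.$$

Bernoulli's inequality gives $v_k\in[1/2,1]$ for $k\le H$. The states are:

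- the root $o$ in layer 1, a *reservoir* in each of layers $1,\dots,H-1$, and a *sink* in every layer;
- two *corridor* states $x_h,y_h$ for each $2\le h\le H-1$, and a final state $x_H$;
- two *exits* $e_k^{+1},e_k^{-1}$ in the layer following segment $k$.

The states $x_h$ and $y_h$ share a label, and all other labels are distinct. The initial state is uniform on the root, the reservoir, and the sink. The behavior policy is $\pi_b(1|s)=1/\rho$. Rewards are zero unless specified, and $M_\sigma$ evolves as follows.

1. At the root, action 1 leads to $x_2$ and action 0 leads to the sink. The sink always leads to the sink.
2. If $h$ lies in segment $k$, the reservoir in layer $h-1$ leads, under either action, to $x_h$ with probability $\beta q_k$, to $y_h$ with probability $(1-\beta)q_k$, and otherwise to the next reservoir. The last reservoir leads to the sink.
3. If $h$ is not the last layer of its segment, action 1 moves $x_h$ to $x_{h+1}$ and $y_h$ to $y_{h+1}$. Action 0 pays $-1$ and leads to the sink.
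4. If $h$ is the last layer of segment $k$, the action has no effect. The state $x_h$ leads to $e_k^\sigma$. The state $y_h$ leads to $e_k^{-\sigma}$ with probability $\beta/(1-\beta)$, and otherwise to $x_{h+1}$.
5. Under either action, the exit $e_k^{\pm1}$ pays $\pm v_k$ and leads to the sink (or ends the episode, in layer $H$). The final state $x_H$ pays $\sigma v_{K+1}$.

**Step Two: the optimal values.** We claim that both corridor states in every layer of segment $k$ have optimal value $\sigma v_k$, and argue backwards. In the last layer of the segment, this is immediate for $x_h$. For $y_h$, it follows from

$$\frac{-\beta\sigma v_k+(1-2\beta)\sigma v_{k+1}}{1-\beta}=\sigma v_k.\tag{9}$$

In earlier layers of the segment, both states have $Q^*_\sigma(\cdot,1)=\sigma v_k\ge-1=Q^*_\sigma(\cdot,0)$. This proves the claim, and with it conditions (b) and (c).

**Step Three: concentrability.** A trajectory enters a segment *by the side* if it comes from the reservoir, and *by the front* otherwise. We count reaching $x_H$ as a front entry into segment $K+1$.

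Under any policy, a side entry into segment $k$ has probability at most $n_kq_k\le D^{-k}$. A front entrant follows the $x$-states and never reaches the next segment. Hence, under any policy,

$$\mathbb P(\text{front entry into segment }k)\le D^{-(k-1)},\qquad 1\le k\le K+1.\tag{10}$$

Let $s$ be a corridor state of segment $k$, one of the exits $e_k^{\pm1}$, or $x_H$ when $k=K$. By the two preceding bounds, any policy visits $s$ with probability at most $2D^{-(k-1)}$.

Every reservoir has probability at least $\frac13(1-1/D)\ge\frac16$, regardless of the policy. By rules 2 and 4, and since $1-2\beta\ge\beta$, the behavior policy visits $s$ with probability at least $\beta q_k/6$. The ratio of the two probabilities is therefore at most

$$\frac{12D^{-(k-1)}}{\beta q_k}=48H^2D.$$

The corresponding ratio is 1 at the root and the reservoirs, and at most 3 at the sinks. Passing to state-action pairs costs a factor of $\rho$. Since $48\rho H^2D=C$, condition (a) holds.

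**Step Four: indistinguishability.** Consider a side entrant into segment $k$. Its type, $x$ or $y$, affects no label, action, or reward within the segment. We may therefore postpone drawing the type until rule 4 is applied. The next state then has the law

$$\big(\mathbb P(e_k^{+1}),\ \mathbb P(e_k^{-1}),\ \mathbb P(x_{h+1})\big)=(\beta,\ \beta,\ 1-2\beta)\tag{11}$$

for both values of $\sigma$.

Consequently, the two labeled trajectories can be coupled to agree unless a front entrant reaches the last layer of its segment, or $x_H$ is reached. In segment $k$, the former event requires $n_k-1$ consecutive choices of action 1. By (10),

$$\mathrm{TV}(P_{+1},P_{-1})\le\sum_{k=1}^KD^{-(k-1)}\rho^{-(n_k-1)}+D^{-K}.\tag{12}$$

**Step Five: the segment lengths.** Let $a=\log\rho$, $c=\log D$, and $\ell=\sqrt{2Hac}-c-2a$. Since $C\rho\ge8HD\rho^2$, the hypothesis of the theorem implies $N\le e^\ell/(8H)$. We may thus assume $\ell>0$. Choose

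$$K=\lceil\ell/c\rceil,\qquad n_k=1+\lceil(\ell-(k-1)c)/a\rceil.$$

Comparing the sum with an integral and using $(c+2a)^2\ge8ac$, we get

$$\sum_{k=1}^Kn_k\le2\Big(\frac\ell c+1\Big)+\frac1a\Big(\ell+\frac{\ell^2}{2c}\Big)\le\frac{(\ell+c+2a)^2}{2ac}-2=H-2.$$

Increase $n_1$ until the sum equals $H-2$. Each of the $K+1\le H$ terms in (12) is at most $e^{-\ell}$. Hence $N\cdot\mathrm{TV}(P_{+1},P_{-1})\le1/8$, and Lemma 2 applies. ∎

### 5.3 Proof of Theorem 3

**Unknown Action Probabilities.** We use the states, labels, $\beta$, and $v_k$ of Section 5.2, with $K=H-2$ segments of length one and no reservoir. The initial state is uniform on the root and the sink. Let $\eta=24H/C\le1/2$. To *enter layer $h$* means to move to $y_h$ with probability $\eta$ and to $x_h$ otherwise. To enter layer $H$ means to move to $x_H$.

At the root, action 1 enters layer 2 and action 0 leads to the sink. At a corridor state of segment $k$, action 0 pays $-1$ and leads to the sink. Action 1 moves $x_h$ to $e_k^\sigma$. It moves $y_h$ to $e_k^{-\sigma}$ with probability $\beta/(1-\beta)$, and otherwise enters layer $h+1$. The exits, sinks, and final state are unchanged. Conditions (b) and (c) follow from (9) as before.

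The behavior policy is uniform outside the corridor. Inside it, we set

$$\pi_b(1|y_h)=1-\beta,\qquad\pi_b(1|x_h)=\frac{\eta\beta}{1-\eta}.$$

The behavior policy enters layer $h$ with probability $\frac14[\eta(1-2\beta)]^{h-2}$. Any policy does so with probability at most $\frac12[\eta(1-2\beta)/(1-\beta)]^{h-2}$. The ratio of state probabilities is thus at most $2(1-\beta)^{-H}\le3$ in the corridor and at $x_H$. It is at most $3/(\eta\beta)$ at the exits, and at most 2 at the root and the sinks. Every corridor action has probability at least $\eta\beta$. Hence (a) holds with coefficient $6/(\eta\beta)=C$.

Given entry into a corridor layer, the pair $(x_h,1)$ has probability $\eta\beta$ and the pair $(y_h,1)$ has probability $\eta(1-\beta)$, independently of the past. So action 1 is observed with probability $\eta$. It is then followed by the two exits and the next layer with probabilities $\beta,\beta,1-2\beta$, for both values of $\sigma$. The labeled trajectories can therefore be coupled to differ only in the reward at $x_H$. This gives $\mathrm{TV}(P_{+1},P_{-1})\le\eta^{H-2}$, and Lemma 2 applies.

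**Transition Data.** Let $K=\lfloor(H-2)/n\rfloor$. We may assume $K\ge1$. Use the construction of Section 5.2 with all $n_k\ge n$, and make the following change for $k=1,\dots,K$ in order.

Let $h$ be the last layer of segment $k$. Under $\pi_b$, let $\varphi$ and $\psi$ be the probabilities of being in the corridor at layer $h$ as a front entrant and as a side entrant, respectively. Neither depends on $\sigma$. By (10),

$$\varphi\le D^{-(k-1)}\rho^{-(n-1)}\le D^{-(k-1)}\rho/C=\beta q_k/12.$$

The preceding reservoir sends mass at least $\beta q_k/6$ to $x_h$. Change its transition probabilities so that mass $(1-\beta)\varphi$ is redirected from $x_h$ to $y_h$. Under $\pi_b$, these two states now have probabilities $\beta(\varphi+\psi)$ and $(1-\beta)(\varphi+\psi)$.

The total probability of a side entry is unchanged, and $\psi\ge q_k/6$. Hence Steps Two and Three remain valid. A single transition from the corridor at layer $h$ now has the law (11), so the two exits also have equal probabilities. Every labeled tuple therefore has the same law in both MDPs, apart from the reward at $x_H$. By (10), $\mathrm{TV}(P_{+1},P_{-1})\le D^{-K}$, and Lemma 2 applies. ∎

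## 6 Conclusion

We have determined the cost of offline policy optimization from trajectories under $Q^*$-realizability and all-policy concentrability. With logged action probabilities, multi-step returns reduce it from $C^{\Theta(H)}$ to $C^{\Theta(\sqrt H)}$, and this is optimal. Our results are statistical, as Algorithm 1 enumerates pairs of candidates. The lower bounds require $C$ to grow polynomially with $H$, and we leave the case of constant $C$ open.

## References

- Chen, J. and Jiang, N. (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.
- Chen, Z., Khodadadian, S., and Maguluri, S. T. (2022). Finite-sample analysis of off-policy natural actor-critic with linear function approximation. *IEEE Control Systems Letters*.
- Chen, Z. and Maguluri, S. T. (2022). An approximate policy iteration viewpoint of actor-critic algorithms. arXiv preprint.
- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*. arXiv:2111.10919.
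- Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
- Kane, D., Liu, S., Lovett, S., Mahajan, G., Szepesvári, C., and Weisz, G. (2023). Exponential hardness of reinforcement learning with linear function approximation. *COLT*.
- Kearns, M., Mansour, Y., and Ng, A. (1999). Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.
- Liu, H., Snyder, B., and Wei, C.-Y. (2026). On the complexity of offline reinforcement learning with $Q^*$-approximation and partial coverage. arXiv:2602.12107.
- Liu, P., et al. (2025). Model selection for off-policy evaluation: New algorithms and experimental protocol. arXiv preprint.
- Munos, R. and Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *JMLR*.
- Precup, D., Sutton, R. S., and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML*.
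- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.
- Tkachuk, V., Szepesvári, C., and Tan, X. (2025). Trajectory data suffices for statistically efficient policy evaluation in fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2510.03494.
- Tkachuk, V., Weisz, G., and Szepesvári, C. (2024). Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2405.16809.
- Xie, T. and Jiang, N. (2020). $Q^*$ approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*.
- Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.
- Zanette, A. and Wainwright, M. J. (2022). Bellman residual orthogonalization for offline reinforcement learning. *NeurIPS*.

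## Appendix A: Proof of the Lemmas and Corollaries

### A.1 Proof of Lemma 1

Fix $f,f'$ and a layer $h$ in block $k$. Let $\omega=\rho^{n_k-1}$ and $Z=Z_h(f,f')$, and let $W$ be the weight used in (1). The choice of policy in (1) depends only on $(S_h,A_h)$. So $W$ has conditional mean one, and $0\le W\le\omega$.

Since $|U|\le2H$, we have $|Z|\le|U|(3HW+H/2)$. It follows that

$$|Z-\mathbb EZ|\le14H^2\omega,\qquad\mathbb EZ^2\le\big(9\omega+3+\tfrac14\big)H^2\,\mathbb EU^2\le13H^2\omega\,\mathbb EU^2.$$

By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,

$$|\bar Z-\mathbb EZ|\le\sqrt{\frac{26H^2\omega\Lambda\,\mathbb EU^2}{N}}+\frac{28H^2\omega\Lambda}{3N}\le\frac{\mathbb EU^2}4+\frac{36H^2\omega\Lambda}N,$$

where we used $\sqrt{xy}\le x/4+y$. A union bound over the $H|\mathcal F|^2$ triples finishes the proof. ∎

### A.2 Proof of Lemma 2

Let $m=32HN^2$. Replace each latent state $s$ by copies $(s,i)$, $1\le i\le m$. Each copy has the rewards, latent transitions, and behavior probabilities of $s$. The index $i$ is drawn uniformly at every step, including the first.

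For each label $l$, fix a set $O_l$ of names, one for each copy of a state with that label. These sets are disjoint. Let $\xi$ be a bijection that sends the copies with label $l$ to $O_l$, for every $l$. Renaming the states by $\xi$ gives an instance $M_{\sigma,\xi}$ on the common state space $\bigcup_lO_l$.

*The assumptions.* The function $((s,i),a)\mapsto Q_\sigma^*(s,a)$ solves the Bellman optimality equation. By (b), after renaming it becomes a function $f_\sigma$ that does not depend on $\xi$. So $\mathcal F=\{f_{+1},f_{-1}\}$ satisfies Assumption 1.

Under any policy, the latent state evolves as it does under the latent policy obtained by averaging over copies, and each copy receives a fraction $1/m$ of its probability. By (a), every latent policy visits $s$ with probability at most $C\mu_h(s,a)$ for each $a$, since it can be modified to play $a$ at $s$. Dividing by $m$ proves Assumption 2. If $\pi_b$ depends only on the label, the behavior policy is the same in all instances, so revealing it gives no information.

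*The data.* Draw $\xi$ uniformly, and let $\bar P_\sigma$ be the resulting law of the $N$ samples. Condition on the latent data. Each layer contains at most $2N$ independently indexed visits, so some copy is repeated with probability at most $2HN^2/m=1/16$.

Given that no copy is repeated, the observed names are a uniformly random choice of distinct elements from the appropriate sets $O_l$. This law depends only on the labels. Hence $\bar P_\sigma$ is within $1/16$ in total variation of the image of $P_\sigma^{\otimes N}$ under a kernel that does not depend on $\sigma$. Therefore

$$\mathrm{TV}(\bar P_{+1},\bar P_{-1})\le N\cdot\mathrm{TV}(P_{+1},P_{-1})+\tfrac18\le\tfrac14.$$

*The decision.* Let $p$ be the probability that $\hat\pi$ assigns to action 1, averaged over the names of the root. By (c), the suboptimality is at least $(1-p)/6$ when $\sigma=+1$, and at least $p/6$ when $\sigma=-1$. The last display gives

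$$\bar P_{+1}(p\le1/2)+\bar P_{-1}(p>1/2)\ge3/4,$$

also for randomized learners. Thus, for some $\sigma$ and some $\xi$, the suboptimality is at least $1/12$ with probability at least $3/8$. ∎

### A.3 Proof of Corollary 1

For part 1, put $a=\log\rho$ and $c=\log(4C)$. The proposed lengths with $(k-1)c<L$ are positive. Their sum is at least

$$\frac1a\int_0^{L/c}(L-xc)\,dx=\frac{L^2}{2ac}=H,$$

so the blocks cover all layers. Each block satisfies $(n_k-1)a\le L-(k-1)c$, and hence $(4C)^k\rho^{n_k-1}\le4Ce^L$. Now use $K\le H$ in (2).

For part 2, the sum in (2) is at most $\frac43(4C)^H$. Here $W_h^\pi=1$, so each test uses a single transition. Lemma 1 treats each layer separately, and so it also holds for transition data. ∎

### A.4 Proof of Corollary 2

For part 1, Corollary 1 and Theorem 2 give

$$\sqrt{2H\log\rho\,\log D}-2\log C\le\log N^*\le\sqrt{2H\log\rho\,\log(4C)}+\mathcal O(\log C).$$

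The hypotheses imply $D\ge\sqrt C$ and $\log C=o\big(\sqrt{H\log\rho\,\log C}\big)$, which proves the first claim. The additional hypothesis gives $\log D=(1-o(1))\log C$, which proves the second.

For part 2, the upper bounds follow from Corollary 1 with $\rho=C$. For the lower bounds in the first column, take $\rho=C^{1/4}$, so that $D\ge C^{1/4}$ and $n=4$. Theorem 2 gives $C^{\sqrt{H/8}-2}$ for trajectories. Theorem 3(2) gives $\frac18C^{\lfloor(H-2)/4\rfloor/4}$ for transitions, and this bound persists when the action probabilities are withheld. Finally, Theorem 3(1) gives $\frac18C^{(H-2)/2}$ for trajectories without action probabilities. ∎
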